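# A short proof of the random-subspace utility bound for private fine-tuning with quadratic approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism ExpM-Quad fine-tunes a pretrained model by sampling from a ball of parameters according to a quadratic utility. Its main accuracy result, due to Tran et al., bounds the optimal utility lost when sampling is restricted to a random subspace. We give a short, self-contained proof of this result. One linear map and a comparison of volumes show that the subspace retains part of the gradient, and one feasible point converts that part into utility. The proof uses no Beta, Gamma or Gaussian distribution and no moment generating function, and it solves neither optimization problem. It covers every radius of the ball and lowers the requirement $32\log(1/\gamma)$ on the subspace dimension to $11\log(1/\gamma)$.

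## I. Introduction

A model that is fine-tuned on sensitive records may reveal them through its parameters. Differential privacy (DP) [1] limits this leakage, and the exponential mechanism [2] achieves DP with one random draw that favors parameters of high utility. Tran et al. [3] make this draw tractable by taking a quadratic utility on a ball around the pretrained parameters. For large models, their method, ExpM-Quad, samples only within a random subspace.

The privacy of the method and the accuracy of the draw follow from the general theory of the exponential mechanism. The main theorem specific to ExpM-Quad is [3, Proposition 3], which bounds the gap between the optimal utilities in the full space and in the subspace. The argument in [3] solves both quadratic problems and compares two orthogonal projections. It then identifies a Beta distribution and bounds its tail using Gamma variables, moment generating functions and second-order estimates of the logarithm. Two of its steps need repair: the optima are computed without the ball constraint that defines them, and the comparison of projections can fail (see Section IV).

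Related estimates are well known in optimization. Kozak et al. [4] analyze gradient steps in uniformly random subspaces for unconstrained, strongly convex problems, again through the Beta distribution. Trust-region methods handle a ball constraint with the Cauchy step, whose analysis distinguishes whether the step reaches the boundary [5]. Their random-subspace versions measure a subspace by the fraction of the gradient that it retains [6], [7]. The standard elementary tail bound for this fraction is that of Dasgupta and Gupta [8], who pass to Gaussian coordinates and optimize an exponential moment.

We keep the projected gradient direction from these works and simplify the rest with two observations. First, the directions that a subspace nearly misses form a sector of the unit ball, and a linear map with a large determinant sends this sector back into the ball. The sector is therefore small. Second, if the step is scaled by the distance to the *constrained* maximizer, it is automatically feasible and no case distinction arises.

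The first observation adapts the method of bounding a spherical cap by the volume of a body containing its cone, found in Ball [9, Lemma 2.2] and Tkocz [10]. A related comparison of solid angles and determinants appears in [11, Lemma 2.1]. The tail bound we obtain is not new. It is the case $\beta=1/2$ of [8, Lemma 2.2], and our determinant takes the place of the Gaussian computation there.

This paper contributes the following.

- We prove [3, Proposition 3] in full, including the tail bound, from rotation invariance, the scaling of volume under linear maps, and elementary inequalities.
- The proof respects the ball constraint for every radius and improves the constant $32$ to $11$.

Section II recalls the mechanism and fixes notation. Section III contains the entire proof. Section IV gives two examples, and Section V concludes.

## II. The exponential mechanism and its restriction to a subspace

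We use the setting of [3], with $|\cdot|$ denoting the Euclidean norm. Let $\theta^*\in\mathbb R^p$ be the pretrained parameters and let $R>0$. A dataset $D$ determines a loss gradient $g\in\mathbb R^p$ and a regularized Gauss–Newton matrix $\boldsymbol H_\lambda=\boldsymbol H+\lambda\boldsymbol I$, which is symmetric and positive definite. The utility is

$$
U(D,\theta)=-(\theta-\theta^*)^\top g-\tfrac12(\theta-\theta^*)^\top\boldsymbol H_\lambda(\theta-\theta^*). \tag{1}
$$

For $1\le\tilde p\le p$, let $\boldsymbol A$ belong to the Stiefel manifold $\mathbb V_{p,\tilde p}$ of $p\times\tilde p$ matrices with orthonormal columns. The restricted utility is

$$
U_{\boldsymbol A}(D,\xi)=U(D,\theta^*+\boldsymbol A\xi),\qquad \xi\in\mathbb R^{\tilde p}.
$$

The restricted mechanism draws $\xi$ from the ball $|\xi|\le R$ with density proportional to $\exp\big(\varepsilon U_{\boldsymbol A}(D,\xi)/(2\overline{\Delta U})\big)$. Here $\overline{\Delta U}$ bounds the change of $U$ between adjacent datasets on the ball $|\theta-\theta^*|\le R$. Passing to an adjacent dataset changes both this weight and its integral by a factor of at most $e^{\varepsilon/2}$. The mechanism is thus $\varepsilon$-DP when $\boldsymbol A$, $R$ and $\overline{\Delta U}$ are chosen independently of $D$ [2].

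The cost of the restriction is the difference between

$$
U_{\rm opt}=\max_{|\theta-\theta^*|\le R}U(D,\theta)
\qquad\text{and}\qquad
U_{\boldsymbol A,\rm opt}=\max_{|\xi|\le R}U_{\boldsymbol A}(D,\xi).
$$

Both values vanish if $g=0$, so we assume $g\ne0$. Set $z=\boldsymbol H_\lambda^{-1/2}g$. Since $U(D,\theta^*)=0$ and $U(D,\theta)=\frac12|z|^2-\frac12|\boldsymbol H_\lambda^{1/2}(\theta-\theta^*)+z|^2$, we have

$$
0\le U_{\rm opt}\le\tfrac12|z|^2. \tag{2}
$$

## III. Accuracy analysis

Throughout this section, $\boldsymbol A$ is uniformly distributed on $\mathbb V_{p,\tilde p}$ and $\rho=\tilde p/(2p)$. We first show that the subspace is unlikely to be almost orthogonal to a given direction.

**Lemma 1.** *For every unit vector $w\in\mathbb R^p$,*

$$
\mathbb P\big[\,|\boldsymbol A^\top w|^2<\rho\,\big]\le (e/4)^{\tilde p/4}\le e^{-\tilde p/11}.
$$

*Proof.* If $\tilde p=p$ the event is empty, so let $\tilde p<p$. Write points of $\mathbb R^p$ as $x=(u,v)$ with $u\in\mathbb R^{\tilde p}$, and let $B$ be the unit ball of $\mathbb R^p$. We may take $\boldsymbol A$ to be the first $\tilde p$ columns of a uniformly random orthogonal matrix $\boldsymbol Q$. Then $\boldsymbol Q^\top w$ is uniform on the unit sphere, so the probability equals $\operatorname{vol}(C)/\operatorname{vol}(B)$, where

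$$
C=\{x\in B:\ |u|^2<\rho|x|^2\}.
$$

Stretch $u$ and shrink $v$ by the linear map

$$
T(u,v)=\Big(\sqrt2\,u,\ \frac{v}{\sqrt b}\Big),
\qquad
b=\frac{1-\rho}{1-2\rho}=1+\frac{\tilde p}{2(p-\tilde p)}.
$$

For $x\in C$,

$$
|Tx|^2=\Big(2-\frac1b\Big)|u|^2+\frac{|x|^2}{b}
\le\Big(2\rho+\frac{1-\rho}{b}\Big)|x|^2=|x|^2.
$$

Hence $T(C)\subseteq B$. Comparing volumes and using $1+t\le e^t$ gives

$$
\frac{\operatorname{vol}(C)}{\operatorname{vol}(B)}\le\frac1{\det T}
=2^{-\tilde p/2}\,b^{(p-\tilde p)/2}
\le2^{-\tilde p/2}e^{\tilde p/4}=(e/4)^{\tilde p/4}.
$$

The second inequality of the lemma holds because $\log4-1>0.38>4/11$. ∎

The next statement is [3, Proposition 3], with $11$ in place of $32$.

**Proposition 1.** *Fix a dataset $D$ and a radius $R>0$, and let $\kappa$ be the condition number of $\boldsymbol H_\lambda$. Let $\gamma\in(0,1)$ and $\tau<|z|^2/2$. If*

$$
\tilde p\ \ge\ \max\Big\{2\kappa p\Big(1-\frac{2\tau}{|z|^2}\Big),\ 11\log\frac1\gamma\Big\}, \tag{3}
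$$

*then $U_{\rm opt}-U_{\boldsymbol A,\rm opt}\le\tau$ with probability at least $1-\gamma$.*

*Proof.* Let $h$ be the smallest eigenvalue of $\boldsymbol H_\lambda$, so that $\kappa h$ is the largest. Let $r\le R$ be the distance from $\theta^*$ to a feasible point attaining $U_{\rm opt}$. By (1) and the Cauchy–Schwarz inequality,

$$
U_{\rm opt}\le r|g|-\tfrac12hr^2.
$$

Put $a=\boldsymbol A^\top g/|g|$ and $\xi=-(r/\kappa)\,a$. Since $|a|\le1\le\kappa$, we have $|\xi|\le R$. Evaluating the restricted utility at $\xi$ and using $|\boldsymbol A\xi|=|\xi|$ gives

$$
U_{\boldsymbol A,\rm opt}
\ge-\xi^\top\boldsymbol A^\top g-\tfrac12\kappa h|\xi|^2
=\frac{|a|^2}{\kappa}\Big(r|g|-\tfrac12hr^2\Big)
\ge\frac{|a|^2}{\kappa}\,U_{\rm opt}. \tag{4}
$$

By Lemma 1 and the second condition in (3), $|a|^2\ge\rho$ with probability at least $1-\gamma$. On this event, (2), (4) and the first condition in (3) yield

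$$
U_{\rm opt}-U_{\boldsymbol A,\rm opt}
\le\Big(1-\frac{\tilde p}{2\kappa p}\Big)U_{\rm opt}
\le\Big(1-\frac{\tilde p}{2\kappa p}\Big)\frac{|z|^2}{2}
\le\tau. \qquad ∎
$$

The proof also gives a relative guarantee. Whatever the radius, the subspace retains at least the fraction $\tilde p/(2\kappa p)$ of the constrained optimum, with probability at least $1-e^{-\tilde p/11}$. This remains informative when $R$ is so small that $U_{\rm opt}$ is far below $|z|^2/2$.

## IV. Examples

The two examples below put the estimate (4) in context. The proof does not depend on them.

### A. The direction to be projected

The argument in [3] projects $z$, whereas (4) projects $g$. It relies on the inequality $|\Pi z|^2\ge|\boldsymbol A^\top z|^2/\kappa$, where $\Pi$ is the orthogonal projection onto the range of $\boldsymbol H_\lambda^{1/2}\boldsymbol A$. Take

$$
\boldsymbol H_\lambda=\operatorname{diag}(1,4),\qquad g=(1,1)^\top,\qquad \boldsymbol A=\tfrac1{\sqrt2}(1,-1)^\top.
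$$

Then $(\boldsymbol H_\lambda^{1/2}\boldsymbol A)^\top z=\boldsymbol A^\top g=0$, so $\Pi z=0$. However, $z=(1,\frac12)^\top$ and $|\boldsymbol A^\top z|^2=1/8$. The inequality fails for this $\boldsymbol A$ and, by continuity, with positive probability. Proposition 1 shows that the statement in [3] is nevertheless correct.

### B. The role of the condition number

Let $p\ge2$, $|g|=1$, $R\ge1$ and $\boldsymbol H_\lambda=\kappa\boldsymbol I-(\kappa-1)gg^\top$. The full and restricted utilities are maximized at the feasible points $\theta=\theta^*-g$ and $\xi=-a/(\kappa-(\kappa-1)|a|^2)$, where $a=\boldsymbol A^\top g$. Substitution gives $U_{\rm opt}=1/2$ and

$$
U_{\boldsymbol A,\rm opt}=\frac{|a|^2}{\kappa-(\kappa-1)|a|^2}\,U_{\rm opt}.
$$

Thus (4) is an equality when $\kappa=1$, and it is asymptotically exact for every $\kappa$ as $|a|\to0$. Since $\mathbb E|a|^2=\tilde p/p$, the order $\tilde p/(\kappa p)$ of the retained fraction cannot be improved in general when $\tilde p\ll p$.

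## V. Conclusions

The subspace utility bound for ExpM-Quad follows from the inclusion $T(C)\subseteq B$ and the value of the utility at one feasible point. The argument applies equally whether or not the ball constraint is active, and it gives a smaller constant than the original statement.

The second example shows that, in the worst case, a small random subspace retains only a small share of the optimal utility. An explanation of the much better behavior reported in the experiments of [3] will therefore need more information about the fine-tuning problem than its condition number. The decay of the spectrum of $\boldsymbol H_\lambda$ and the position of $g$ relative to its eigenvectors are natural candidates for further study.
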